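\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Nonlinear Prices, Costly Information, Welfare Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\cite{atayev} shows that in a search market with a fixed share of shoppers, two-part tariffs raise profit and total surplus and lower consumer surplus relative to linear prices. We let buyers decide, at a cost, whether to become shoppers, and we compare the most competitive symmetric equilibria. If this cost is small enough, all three rankings are reversed. This holds for every smooth demand with a choke price, increasing elasticity and decreasing marginal revenue, for any number of competing firms and any sequential search cost. The implied bound on demand curvature is sharp. We also find the exact condition on demand under which buyers weakly prefer two-part tariffs at all costs that support dispersed linear prices.
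\end{abstract}

\section{Introduction}

This paper asks how far the known welfare effects of nonlinear prices in search markets extend. Sellers of electricity, credit and phone services add fixed fees to their unit prices, and a regulator may wonder whether buyers would gain from a ban on such fees. \cite{atayev} gives a clear answer in the model of \cite{stahl}. Two-part tariffs raise profit, harm buyers and increase total surplus. He reports the same three rankings with continuously distributed search costs and with noisy search.

In the equilibria he compares, the number of offers that a buyer sees does not depend on the pricing regime. Yet the reward for comparing offers does. We therefore change one assumption of his main model. A buyer becomes a shopper, who sees all offers, by paying a cost $c$. In each regime we select the symmetric equilibrium with the most shoppers, which is also the best one for buyers. We maintain his assumptions of a choke price and increasing demand elasticity.

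Our main result is that all three rankings are then reversed, provided marginal revenue is decreasing and enough buyers shop with linear prices. Two-part tariffs \emph{lower} profit, \emph{benefit} buyers and \emph{reduce} total surplus, although they eliminate the output distortion. Enough buyers shop if $c$ is below a threshold that does not depend on the number of firms. With sufficiently many firms, they do so at any $c$ below a buyer's loss from monopoly pricing.

We then determine the limits of this reversal. Decreasing marginal revenue says that demand curvature is at most $2$, and the result is false with any larger bound. Still, no demand function is immune. For each one there are costs at which, with many firms, the reversal occurs and two-part tariffs earn an exponentially small fraction of the linear profit. For buyers we obtain a necessary and sufficient condition: they weakly prefer two-part tariffs at all costs that support dispersed linear prices if and only if the reciprocal of a buyer's loss is concave in the reciprocal of revenue. This holds whenever the elasticity is convex in price, as it is for linear demand.

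Two lines of research are related. The first compares pricing regimes under competition. Besides \cite{atayev}, \cite{av01,av10} find that with differentiated products and one-stop shopping, nonlinear prices tend to raise profit and welfare at the expense of buyers. The latter paper also shows that bundling several products can have the opposite effects. Our reversal needs only one homogeneous product. We borrow from \cite{av01,av19} the device of expressing surplus and revenue as functions of each other. Single-crossing comparisons of offer distributions appear in \cite{av19} and \cite{tekdir}, where buyers do not choose their information.

The second line concerns costly information, which we model as in \cite{varian} and \cite{bj}. The idea that protecting buyers may hurt them by weakening their incentive to become informed is due to \cite{ff} and was developed by \cite{avz}. These are the closest predecessors of our mechanism. They study price caps, which act directly on the worst offer in the market. A ban on fixed fees need not act as a cap. When sequential search is cheap, the worst offers in our two regimes give buyers the same utility in the limit $c\to0$, and the reversal is decided by the shape of demand. A ban also distorts output, so its effect on total surplus involves a trade-off. \cite{hjk} obtain the contrary conclusion that regulating secondary fees encourages comparison, because their buyers must spend attention to understand the fees.

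Section \ref{s:model} presents the model and Section \ref{s:eq} its equilibria. Section \ref{s:welfare} contains the welfare results. Section \ref{s:ext} treats heterogeneous costs and noisy search, and Section \ref{s:end} concludes.

\section{Model}\label{s:model}

A homogeneous good is sold by $n\ge2$ firms with zero marginal cost. Buyers have unit mass, quasilinear utility and a common demand $q(p)$. Demand is continuous and vanishes from a finite price $\overline p$ onward. On $[0,\overline p)$ it is positive and three times continuously differentiable, and
\begin{equation}\label{as}
\varepsilon(p)=-pq'(p)/q(p)\quad\text{is strictly increasing.}
\end{equation}
These assumptions hold throughout. Revenue $pq(p)$ rises to its maximum $\pi^m$ at the price $p^m$ where $\varepsilon=1$. We call demand \emph{regular} if $qq''\le 2(q')^2$ on $[0,p^m]$. Equivalently, $1/q$ is convex there, or marginal revenue weakly decreases in quantity. Every log-concave demand is regular.

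Let $v(\pi)$ be a buyer's surplus at the price $p\le p^m$ that yields revenue $\pi$. Her \emph{loss} relative to marginal cost pricing is
\[
L(\pi)=v(0)-v(\pi)=\int_0^p q(y)\,dy,\qquad\text{so that}\quad L'(\pi)=\frac1{1-\varepsilon(p)}.
\]
Thus $L$ is increasing and convex, $L(0)=0$ and $L(\pi)\ge\pi$. We write $L^m=L(\pi^m)$ and note that $L^m<v(0)$.

Firms choose tariffs, and at the same time each buyer chooses whether to be a \emph{shopper}. A shopper pays $c>0$ and sees all offers. A \emph{nonshopper} sees one random offer for free. She may then visit further firms one by one, with free recall, at a cost $s>0$ each. An equilibrium is a share $\lambda$ of shoppers and a symmetric reservation price equilibrium for that share, such that each buyer's choice of status is optimal.

As in \cite{diamond}, there is always an equilibrium with $\lambda=0$ and monopoly offers. There is none with $\lambda=1$, since offers would then be identical. We call an equilibrium with $0<\lambda<1$ \emph{dispersed}. Like \citet[Section 5.1]{atayev}, we resolve multiplicity by selecting the \emph{most competitive} equilibrium, here the one with the largest $\lambda$.

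Industry profit is $\Pi$, consumer surplus net of information costs is $U$, and total surplus is $W=\Pi+U$. Subscripts $N$ and $L$ indicate nonlinear and linear prices. Unless an argument is displayed, they refer to the selected equilibria.

\section{Equilibrium}\label{s:eq}

We first recall the outcome for a given $\lambda\in(0,1)$. Let $a=\lambda/(1-\lambda)$. Index an offer by its rank $u\in[0,1]$, the probability that a given rival's offer is worse, and put
\[
w(u)=nu^{n-1},\qquad X_a(u)=\frac1{1+aw(u)}.
\]
Integrals without limits are over $u\in[0,1]$. In particular $\int w=1$.

With nonlinear prices, the unique symmetric reservation price equilibrium outcome has a zero unit price and the fee schedule
\begin{equation}\label{eq:N}
t(u)=\overline t\,X_a(u),\qquad \overline t=\min\Big\{s+\int t,\ v(0)\Big\}
\end{equation}
\citep[Proposition 1]{atayev}. With linear prices, it has revenues and losses
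\begin{equation}\label{eq:L}
\pi(u)=\overline\pi X_a(u),\qquad \ell(u)=L(\pi(u)),\qquad \ell(0)=\min\Big\{s+\int\ell,\ L^m\Big\}
\end{equation}
(\citealp{stahl}; \citealp[Proposition 2]{atayev}). In both cases nonshoppers buy from the first firm. Formally, \eqref{eq:N} is the case of \eqref{eq:L} in which $L$ is the identity and $\pi^m=v(0)$. We use this to treat the regimes together.

Profit is $\Pi=(1-\lambda)\overline\pi$. The expected losses of a nonshopper and of a shopper (before paying $c$), and the benefit of shopping, are
\[
M=\int\ell,\qquad S=\int\ell w,\qquad B=M-S.
\]
Dispersed equilibria are the solutions of $B(a)=c$. Let $D=\int(1-\lambda+\lambda w)(\ell-\pi)$ be the deadweight loss, which is zero with nonlinear prices. In a dispersed equilibrium
\begin{equation}\label{eq:acc}
U=v(0)-M,\qquad M=S+c=\Pi+D+\lambda c,\qquad W=v(0)-D-\lambda c.
\end{equation}

\begin{lemma}\label{lem:eq}
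In each regime $M$ and $\Pi$ strictly decrease in $a$ and vanish as $a\to\infty$. The benefit $B$ is positive and continuous, and it vanishes as $a\to0$ or $a\to\infty$. A most competitive equilibrium exists and has the highest consumer surplus of all equilibria. If $B(a')\ge c$, it satisfies $a\ge a'$.
\end{lemma}

To see this, note that $L(\overline\pi)-\int L(\overline\pi X_a)$ is continuous and increasing in $a$. By convexity it is strictly increasing in $\overline\pi$. Hence the solution $\overline\pi$ of \eqref{eq:L} is continuous and nonincreasing in $a$, and each $\ell(u)$ with $u>0$ strictly decreases to zero. The benefit is positive because $\ell$ decreases and $w$ increases in $u$. It is at most $M$, and also at most $\ell(0)-\ell(1)$, which vanishes as $a\to0$. So the solutions of $B(a)=c$ form a compact, possibly empty, set. The remaining claims follow from $U=v(0)-M$ and the intermediate value theorem.

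\subsection{Nonlinear Prices}

The next lemma bounds the equilibrium by means of a trial fee schedule, which need not itself be an equilibrium.

\begin{lemma}\label{lem:trial}
Let $t=TX_{a'}$ with $T,a'>0$. Suppose that $T\le\min\{s+\int t,v(0)\}$ and $\int t(1-w)\ge c$. Then
\[
a_N\ge a',\qquad \Pi_N\le\frac{T}{1+a'},\qquad S_N\le\int tw.
\]
The last two inequalities are strict if $\int t(1-w)>c$.
\end{lemma}

The argument has two parts. First, the highest fee that \eqref{eq:N} prescribes at $a'$ is $\min\{s/(1-\int X_{a'}),v(0)\}\ge T$. Thus $B_N(a')\ge c$, and $a_N\ge a'$ by Lemma \ref{lem:eq}.

Second, for any multiple of $X_a$ the ratios $B/\Pi$ and $B/S$ depend only on $a$, and both increase in $a$. Indeed, $B/\Pi=\int(1+a)(1-w)X_a$ has derivative $\int(1-w)^2X_a^2>0$. Also $S/M$ is the mean of $w$ under a density proportional to $X_a$, and a rise in $a$ shifts this density toward low $w$ in the likelihood ratio order. So at $a_N$ both ratios are at least those of the trial schedule, while their numerator $c$ is at most $\int t(1-w)$. The bounds follow.

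\subsection{Linear Prices}

By \eqref{eq:N} and \eqref{eq:L}, the reciprocal of revenue is affine in $w$ in both regimes. This suggests measuring the distortion from linear prices by
\[
\delta(\pi)=\frac1\pi-\frac1{L(\pi)}\ge0.
\]
A Taylor expansion shows that $\delta$ extends continuously to $\delta(0)=-q'(0)/(2q(0)^2)$. Since $1-\lambda+\lambda w(u)=\Pi/\pi(u)$, we have
\begin{equation}\label{eq:D}
D=\Pi\int \ell(u)\,\delta(\pi(u))\,du.
\end{equation}

\begin{lemma}\label{lem:delta}
If demand is regular, $\delta$ is strictly increasing on $[0,\pi^m]$.
\end{lemma}

Fix $p\in(0,p^m)$ and write $\varepsilon=\varepsilon(p)\in(0,1)$. The convex function $1/q$ lies above its tangent at $p$, so $q(y)\le q(p)/[1-\varepsilon(1-y/p)]$ for $y\le p$. Integration gives
\[
\frac{L}{\pi}\le\frac{-\ln(1-\varepsilon)}{\varepsilon}<\frac1{\sqrt{1-\varepsilon}},
\]
where the last step says that the logarithmic mean of $1$ and $1-\varepsilon$ exceeds their geometric mean. Therefore $\delta'=1/[(1-\varepsilon)L^2]-1/\pi^2>0$.

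\section{Welfare Analysis}\label{s:welfare}

For a fixed share of shoppers, Proposition 3 of \cite{atayev} states that nonlinear prices yield higher profit, lower consumer surplus and higher total surplus. We speak of a \emph{complete reversal} if
\[
\Pi_N<\Pi_L,\qquad U_N>U_L,\qquad W_N<W_L.
\]
All propositions are proved in the appendix.

\begin{proposition}\label{p:main}
Let demand be regular and $s>0$. There is $\overline\lambda\in(0,1)$, depending only on $q$ and $s$, such that a complete reversal occurs for all $n\ge2$ and $c>0$ with $\lambda_L\ge\overline\lambda$. In particular, it occurs
\begin{enumerate}
\item[(i)] for every $n\ge2$ if $c\le\overline c$, where $\overline c>0$ depends only on $q$ and $s$;
\item[(ii)] for any given $c<L^m$ if $n$ is large enough.
\end{enumerate}
\end{proposition}

For the intuition, compare two markets with the same worst loss and the same small profit. With linear prices, a firm that gives up revenue to win shoppers also reduces the distortion. For regular demand this effect is strong enough that large losses are rarer than with two-part tariffs. A nonshopper has less to fear, so information is worth less. In equilibrium information must be worth $c$ in both regimes, which requires higher profit with linear prices. Two-part tariffs thus help buyers by drawing more of them into shopping. But shopping uses resources, and the proof shows that the additional outlay exceeds the deadweight loss that is saved.

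Part (ii) covers every cost at which anyone can shop with linear prices, because $B_L<L^m$. The restriction on curvature cannot be relaxed either.

\begin{proposition}\label{p:sharp}
Let $n=2$. For every $\kappa>2$ there are a demand function with $qq''\le\kappa(q')^2$ and a search cost $s>0$ such that $\Pi_N>\Pi_L$, $U_N<U_L$ and $W_N>W_L$ for all sufficiently small $c$.
\end{proposition}

One might hope to recover the original rankings, at least approximately, on some class of irregular demands. The next result rules this out if they are to hold for all costs and numbers of firms.

\begin{proposition}\label{p:many}
For any demand, regular or not, any $s>0$ and any $c<L^m$,
\[
\lim_{n\to\infty}\Pi_L^{1/n}=\frac{c}{\min\{s+c,L^m\}},\qquad
\lim_{n\to\infty}\Pi_N^{1/n}=\frac{c}{\min\{s+c,v(0)\}}.
\]
If also $s+c>L^m$, then $\Pi_N/\Pi_L$ vanishes exponentially in $n$, and a complete reversal occurs for all large $n$.
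\end{proposition}

For example, with linear demand, $s\ge v(0)$ and $c<L^m$, the profit ratio is $(3/4+o(1))^n$.

So far most buyers have been shoppers. For consumer surplus we can drop this restriction. Define
\[
\rho(p)=(1-\varepsilon(p))\left(\frac{\int_0^pq(y)\,dy}{pq(p)}\right)^2,\qquad 0<p<p^m.
\]
The derivative of $1/L$ with respect to $1/\pi$ is $1/\rho$. Hence $\rho$ is nonincreasing exactly when $1/L$ is concave in $1/\pi$.

\begin{proposition}\label{p:iff}
Fix $n\ge2$. The inequality $U_N\ge U_L$ holds for all $(s,c)$ with $\lambda_L>0$ if and only if $\rho$ is nonincreasing. If $\varepsilon$ is convex on $[0,p^m]$, then $U_N>U_L$ for all such $(s,c)$.
\end{proposition}

The idea is to match the linear market by a fee schedule with the same worst loss and the same mean loss. Nonshoppers are indifferent between the two. Under the concavity condition, the fee schedule has the better bargains, so it rewards shopping more and leads to a more competitive equilibrium. Convex elasticity covers, for instance, $q=(1-p)^k$ for every $k>0$.

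With linear demand and costly sequential search, the profit ranking too is reversed at any positive share of shoppers.

\begin{proposition}\label{p:lin}
Let $q(p)=1-p$ and $s\ge1/2$. Then $\Pi_N<\Pi_L$ and $U_N>U_L$ for all $n\ge2$ and all $c$ with $\lambda_L>0$.
\end{proposition}

In the limits $c\to0$ and $n\to\infty$ considered above, both profits vanish, so the absolute differences are small. The following numerical illustration shows a complete reversal away from those limits. It takes $q=1-p$, $n=2$, $s\ge1/2$ and $c\approx0.02736$.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\lambda$ & $\Pi$ & $U$ & $W$\\
\hline
Linear prices & 0.800 & 0.0500 & 0.4257 & 0.4757\\
Two-part tariffs, $\lambda$ held fixed & 0.800 & 0.1000 & 0.3781 & 0.4781\\
Two-part tariffs, equilibrium $\lambda$ & 0.939 & 0.0305 & 0.4438 & 0.4743\\
\hline
\end{tabular}
\end{center}

With $\lambda$ held fixed, two-part tariffs double profit. Once buyers adjust, they cut it by $39$ percent.

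\section{Extensions}\label{s:ext}

The reversal relies neither on all buyers being indifferent about shopping nor on shoppers seeing every offer.

\subsection{Continuous Distribution of Shopping Costs}

Let a buyer's cost of becoming a shopper be $c\tau$, where $\tau\in[0,1]$ has distribution function $G$. We assume that $G$ is continuous on $[0,1]$ and that $1-G(\tau)\ge g(1-\tau)$ for some $g>0$. We allow $G(0)>0$, so some buyers may shop for free as in \cite{stahl}. Dispersed equilibria now solve $\lambda=G(B/c)$, and we again select the largest solution.

\begin{proposition}\label{p:het}
Fix a regular demand, $s>0$, $n\ge2$ and $G$ as above. For all sufficiently small $c$ a complete reversal occurs, and every type of buyer strictly prefers nonlinear prices.
\end{proposition}

What separates this market from the one with fixed $\lambda$ is thus that no buyer finds shopping prohibitively costly.

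\subsection{Noisy Search}

Now let there be infinitely many firms. In each round a buyer either obtains one offer, or pays $c$ for a noisy search that returns $k\in\{2,\dots,m\}$ offers with probability $\nu_k$, where $\sum_k\nu_k=1$. Every round after the first costs $s$ in addition. Let $\lambda$ be the share who choose noisy search.

As in \cite{bj}, buyers stop after one round, and firms are indifferent over an interval of offers. The worst of these is the reservation offer or the monopoly offer, whichever buyers prefer. In a dispersed equilibrium the reservation loss is $s+M$. Hence dispersed equilibria again solve $B=c$ together with \eqref{eq:N} or \eqref{eq:L}, now with
\[
w(u)=\sum_{k=2}^m k\nu_ku^{k-1}.
\]
The case $\nu_2=1$ and $s\ge v(0)$ gives the equilibria of their nonsequential search model.

\begin{proposition}\label{p:noisy}
Fix $(\nu_k)$. For any regular demand and $s>0$, a complete reversal occurs for all sufficiently small $c$. Propositions \ref{p:iff} and \ref{p:lin} also hold with noisy search.
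\end{proposition}

\section{Conclusion}\label{s:end}

The known welfare rankings of nonlinear and linear prices depend on holding buyers' information fixed. When information is cheap and demand is regular, a ban on fixed fees benefits firms, hurts buyers and raises total surplus. This conclusion concerns the most competitive symmetric equilibria and buyers with a common demand. If nobody shops in either regime, the monopoly comparison of \cite{oi} applies and the original rankings return.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{p:main}}

Take any dispersed equilibrium with linear prices and $a\ge1$, and denote its variables without subscripts. The constants $\pi_0,e_0,k_1,\dots,k_4$ below are positive and depend only on $q$ and $s$. ``For large $a$'' means above a threshold that depends only on $q$ and $s$.

Let $T=L(\overline\pi)$. By \eqref{eq:L}, $\overline\pi\ge\pi_0:=L^{-1}(\min\{s,L^m\})$. Put
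\[
z=aw(u),\qquad \overline\delta=\delta(\overline\pi),\qquad e(u)=\overline\delta-\delta(\pi(u)).
\]
Lemma \ref{lem:delta} gives $0\le e\le\delta(\pi^m)$. Where $z\ge1$ we have $\pi(u)\le\overline\pi/2$, and therefore
\[
e\ge e_0:=\min_{x\in[\pi_0,\pi^m]}\,[\delta(x)-\delta(x/2)]>0.
\]
The definition of $\delta$ gives $1/\ell=1/T+z/\overline\pi+e$. For $\beta\in(0,1]$, to be chosen, define a trial schedule by
\[
\frac1t=\frac1T+\frac z{\overline\pi}+\beta z.
\]
Then $t=TX_{a'}$ with $a'=aT(1/\overline\pi+\beta)$, and
\begin{equation}\label{eq:diff}
t-\ell=t\ell\,(e-\beta z).
\end{equation}
Since $L(\pi)\ge\pi$ and $L$ is convex, $\pi_0\le(1+z)\ell\le L^m$. Also $(1+1/\pi_0)^{-1}\le(1+z)t\le L^m$. So there are $k_1,k_2$, independent of $\beta$, with
\[
k_1\le(1+z)^2\,t\ell\le k_2.
\]

Let $\gamma=1/(n-1)$ and $\omega=\gamma(an)^{-\gamma}$, so that $du=\omega z^{\gamma-1}dz$ on $[0,an]$. Define
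\[
I_i=\int_0^{an}\frac{z^{i+\gamma-1}}{(1+z)^2}\,dz\quad(i=1,2),\qquad
A=\begin{cases}\ln(1+2a)&\text{if }n=2,\\ 3&\text{if }n\ge3.\end{cases}
\]
Then $I_1\le A$. For $n\ge3$ this follows by bounding the integrand by $1$ on $[0,1]$ and by $z^{-3/2}$ beyond. Moreover $I_2\ge\frac14\int_1^{an}z^{\gamma-1}dz$, which is at least $a/4$ if $n=2$ and at least $(\ln a)/4$ if $n\ge3$. Consequently
\begin{equation}\label{eq:unif}
A^2/I_2\to0\quad\text{and}\quad A/a\to0\qquad\text{as }a\to\infty,\text{ uniformly in }n.
\end{equation}
We choose $\beta=k_3/A$ with $k_3=\min\{1,k_1e_0/(18k_2)\}$. Note that $\beta\le1$ because $A>1$.

\medskip\noindent\emph{Step 1: mean loss.} Restricting to $1\le z\le2$ shows that $\int t\ell e\ge k_1e_0\omega/18$. On the other hand, $\beta\int t\ell z\le\beta k_2\omega A=k_2k_3\omega$. By \eqref{eq:diff}, $\int t\ge M$. It follows that $T\le\min\{s+\int t,v(0)\}$.

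\medskip\noindent\emph{Step 2: consumer surplus.} By \eqref{eq:diff},
\[
a\Big(S-\int tw\Big)=\int t\ell\,(\beta z^2-ez)\ge\omega\big(k_1\beta I_2-k_2\delta(\pi^m)A\big).
\]
For large $a$, \eqref{eq:unif} makes the second term at most half of the first. Hence
\begin{equation}\label{eq:gap}
S-\int tw\ \ge\ \frac{k_1\beta\,\omega I_2}{2a}=\frac{k_1k_3}{2aA}\int\Big(\frac z{1+z}\Big)^2du>0.
\end{equation}
Together with Step 1, this gives $\int t(1-w)>M-S=c$. Lemma \ref{lem:trial} applies and yields $S_N<S$. By \eqref{eq:acc}, $U_N>U$.

\medskip\noindent\emph{Step 3: profit.} The trial profit $\Pi'=T/(1+a')$ satisfies $1/\Pi'=1/\Pi-\overline\delta+\beta a$. For large $a$ we have $\beta a\ge2\delta(\pi^m)$ by \eqref{eq:unif}. As $a\Pi=\lambda\overline\pi\ge\pi_0/2$, we get $\Pi/\Pi'\ge1+\beta\pi_0/4$. With $k_4=\pi_0/(4+\pi_0)$, Lemma \ref{lem:trial} gives
\[
\Pi_N\le\Pi'\le(1-k_4\beta)\Pi<\Pi.
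\]

\medskip\noindent\emph{Step 4: total surplus.} Since $a_N\ge a'$, we have $1-\lambda_N\le\Pi'/T$. Also $1-\lambda=\Pi/\overline\pi$. Therefore $\lambda_N-\lambda\ge\Pi(\overline\delta+k_4\beta/T)$. By \eqref{eq:D}, $D=\Pi[\overline\delta(c+S)-\int\ell e]$. Thus \eqref{eq:acc} gives
\begin{equation}\label{eq:W}
W-W_N=(\lambda_N-\lambda)c-D\ \ge\ \Pi\Big(\frac{k_4\beta c}{T}+\int\ell e-\overline\delta S\Big).
\end{equation}
The bounds on $\ell$, and the fact that $w(u)\le2u$ for $u\le1/2$, imply for every $a$ that
\begin{equation}\label{eq:B}
S\le\frac{L^m}a,\qquad B_L(a)=M-S\ge\frac{\pi_0\ln(1+a)-2L^m}{2a}.
\end{equation}
If $n\ge3$, then $\beta=k_3/3$ is constant, and $c/S\to\infty$ uniformly in $n$ by \eqref{eq:B}. So the first term in the bracket of \eqref{eq:W} exceeds $\overline\delta S$ for large $a$. If $n=2$, the second term does, because
\[
\int\ell e\ge e_0\pi_0\int_{1/(2a)}^1\frac{du}{1+2au}\ge\frac{e_0\pi_0\ln a}{2a}.
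\]
In both cases $W_N<W$.

\medskip
Choose $\overline a$ above all these thresholds and such that the lower bound on $B_L(\overline a)$ in \eqref{eq:B} is positive. Call that bound $\overline c$ and set $\overline\lambda=\overline a/(1+\overline a)$. This proves the first claim, and (i) follows from Lemma \ref{lem:eq}. Part (ii) follows from the first limit in Proposition \ref{p:many}, which is proved independently below and gives $1-\lambda_L\le\Pi_L/\pi_0\to0$. \qed

\subsection{Proof of Proposition \ref{p:sharp}}

Let $\alpha=\kappa-1>1$ and $q(p)=(1+\alpha p)^{-1/\alpha}-\eta$ up to the choke price, where $\eta\in(0,1)$. Then
\[
\frac{qq''}{(q')^2}=\kappa\,\frac q{q+\eta}\le\kappa,\qquad
\varepsilon(p)=\frac p{1+\alpha p}\cdot\frac{q+\eta}q,
\]
so \eqref{as} holds. Define $J(x)=\int_0^x(L(\pi)-\pi)\pi^{-2}d\pi$.

Consider for a moment $\eta=0$. As $p\to\infty$, revenue is unbounded and $\varepsilon\to1/\alpha$, so $L(x)/x\to\alpha/(\alpha-1)>1$. Hence $J(x)\to\infty$ and $\delta(x)\to0$, whereas $\delta(0)=1/2$. We can thus fix a price $P$ whose revenue $x$ satisfies
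\begin{equation}\label{eq:ex}
J(x)>\ln\frac{L(x)}x,\qquad\delta(x)<\delta(0).
\end{equation}
For fixed $P$, these quantities and $\varepsilon(P)$ are continuous in $\eta$. For $J$ this holds because, as a function of price, $L-\pi$ is $O(p^2)$ and independent of $\eta$. Fix $\eta>0$ so small that \eqref{eq:ex} holds and $P<p^m$. Set $s=L(x)<L^m$.

Let $c\to0$. By Lemma \ref{lem:eq}, $\lambda\to1$ and $M\to0$ in both regimes, so $\overline\pi\to x$ and $\overline t\to s$. With $n=2$ we have $1/\pi(u)=(1-\lambda+2\lambda u)/\Pi$, and a change of variables gives
\[
M=\frac\Pi{2\lambda}\Big[\ln\frac{1+\lambda}{1-\lambda}+J(\overline\pi)-J(\pi(1))\Big].
\]
The same formula holds for nonlinear prices with $J=0$. Now use $1-\lambda=\Pi/\overline\pi$, the identity $\lambda c=M-\Pi-D$, and $D=O(\Pi M)$ from \eqref{eq:D}. For $i\in\{L,N\}$ we obtain $M_i/c\to1$ and
\[
2c=\Pi_i\,[K_i-\ln\Pi_i+o(1)],
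\]
where $K_L=\ln(2x)+J(x)-2$ and $K_N=\ln(2s)-2$. By \eqref{eq:ex}, $K_L>K_N$.

Let $K=(K_L+K_N)/2$, $k=(K_L-K_N)/4$ and $f(y)=y(K-\ln y)$. For small $c$ we have $f(\Pi_L)\le2c\le f(\Pi_N)-k\Pi_N$. As $f$ increases near zero, $\Pi_N>\Pi_L$.

It follows that $f(\Pi_N)-f(\Pi_L)\le(\Pi_N-\Pi_L)(K-\ln\Pi_N)$. By \eqref{eq:acc},
\[
M_N-M_L=\Pi_N-\Pi_L-D_L+(\lambda_N-\lambda_L)c\ \ge\ \frac{k\Pi_N}{K-\ln\Pi_N}-O(c\Pi_N).
\]
This is positive for small $c$, because $c\ln\Pi_N\to0$. Hence $U_N<U_L$.

Finally, for any fixed $y>0$ the ranks with $\pi(u)>y$ have measure $O(\Pi_L)=o(c)$. So \eqref{eq:D} gives $D_L=c\Pi_L[\delta(0)+o(1)]$. Since $\Pi_N>\Pi_L$,
\[
\lambda_N-\lambda_L\le\Pi_L(1/\overline\pi-1/\overline t)=\Pi_L[\delta(x)+o(1)].
\]
Therefore $W_N-W_L\ge c\Pi_L[\delta(0)-\delta(x)+o(1)]>0$. \qed

\subsection{Proof of Proposition \ref{p:many}}

Let $C=L^m$ with linear prices and $C=v(0)$ with nonlinear prices. Fix $\theta\in(0,1)$ and set $a=\theta^{-n}$. As $n\to\infty$, $X_a(u)$ tends to $1$ for $u<\theta$ and to $0$ for $u>\theta$. Any limit point $T$ of the worst loss therefore satisfies $T=\min\{s+\theta T,C\}$. Since $S\le C/a\to0$, both $M$ and $B$ converge to
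\[
\theta\min\{s/(1-\theta),\,C\}.
\]
This strictly increases in $\theta$ and equals $c$ at $\theta^*=c/\min\{s+c,C\}\in(0,1)$.

If $\theta>\theta^*$, Lemma \ref{lem:eq} shows that the selected equilibrium eventually has $a\ge\theta^{-n}$. If $\theta<\theta^*$, then eventually $B\le M<c$ for all $a\ge\theta^{-n}$, as $M$ decreases in $a$. So the selected equilibrium has $a^{-1/n}\to\theta^*$. The highest revenue is bounded and bounded away from zero, which gives both limits.

Now let $s+c>L^m$. Then $\theta^*_N<\theta^*_L=c/L^m$, so $\Pi_N/\Pi_L\to0$ exponentially. As $M_L>c$, we have $\overline\pi=\pi^m$. Also $X_{a_L}$ converges almost everywhere to the indicator of $[0,\theta_L^*]$. From
\[
\Pi_L=(1-\lambda_L)\int\pi+\lambda_L\int\pi w\le\Pi_L\int X_{a_L}+S_L
\]
we get $S_L\ge(1-\theta^*_L-o(1))\Pi_L$. In contrast, $S_N\le(1-\lambda_N)M_N+\lambda_NS_N=\Pi_N$. Hence $U_N>U_L$ for large $n$.

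Lastly, $(\lambda_N-\lambda_L)/\Pi_L\to1/\pi^m$, and \eqref{eq:D} gives $D_L/\Pi_L\to\theta_L^*L^m\delta(\pi^m)=c\,\delta(\pi^m)$. Thus $(W_L-W_N)/\Pi_L\to c/L^m>0$. \qed

\subsection{Proof of Proposition \ref{p:iff}}

Let $\phi(y)=1/L(1/y)$. Take a schedule \eqref{eq:L} with worst loss $T$ and mean $M<T$. There is a unique $a'>0$ such that $t=TX_{a'}$ has mean $M$. It satisfies $T\le\min\{s+\int t,v(0)\}$. The sign of $t-\ell$ is that of
\[
h(w)=\frac1\ell-\frac1t=\phi\Big(\frac{1+aw}{\overline\pi}\Big)-\frac{1+a'w}T,\qquad\text{where }h(0)=0.
\]

\emph{Sufficiency.} Apply this to the selected linear equilibrium. If $\rho$ is nonincreasing, $h$ is concave, so $h(w)/w$ is nonincreasing. Then there is $w_0$ such that $(t-\ell)(w-w_0)\le0$ at all ranks. Integrating and using $\int t=\int\ell$ gives $\int tw\le S_L$, and so $\int t(1-w)\ge c$. Lemma \ref{lem:trial} yields $S_N\le S_L$, that is, $U_N\ge U_L$. If $\rho$ is strictly decreasing, $h$ is strictly concave and these inequalities are strict.

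\emph{Necessity.} If $\rho$ is not nonincreasing, then $\rho'>0$ on an open interval of prices below $p^m$, and $\phi$ is strictly convex on the corresponding range. Choose $\overline\pi$ and a small $a>0$ such that all revenues $\overline\pi X_a(u)$ come from prices in this interval. Define $s=T-M$ and $c=M-S$. The schedule is then a dispersed linear equilibrium, so $\lambda_L>0$ and $U_L\ge v(0)-M$.

Because $T=s+\int t<v(0)$, the schedule $t$ solves \eqref{eq:N} at $a'$. Now $h$ is strictly convex, so the previous argument gives $\int tw>S$, or $B_N(a')<c$. For $b\ge a'$ the highest fee stays below $v(0)$, and hence
\[
B_N(b)=s\,\frac{\int X_b(1-w)}{\int(1-X_b)}=s\left(\frac{\int(1-X_b)w}{\int(1-X_b)}-1\right).
\]
The last fraction is the mean of $w$ under a density proportional to $w/(1+bw)$. It decreases in $b$ by the likelihood ratio order. So no equilibrium has $b\ge a'$. By Lemma \ref{lem:eq}, $M_N>M$, and this is also true if $\lambda_N=0$. Therefore $U_N<U_L$.

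\emph{Convex elasticity.} Regard $r=\sqrt{1-\varepsilon}$ as a function of revenue on $(0,\pi^m)$. Then
\[
r'=-\frac{\varepsilon'(p)}{2q(p)(1-\varepsilon(p))^{3/2}}.
\]
The numerator of the fraction is positive and nondecreasing, and its denominator is positive with a negative derivative. Thus $r''<0$. From $L'=r^{-2}$ we get $L''r+2L'r'=0$, so $(Lr)''=Lr''<0$. Since $Lr$ vanishes at zero, $\sqrt\rho=Lr/\pi$ is strictly decreasing. \qed

\subsection{Proof of Proposition \ref{p:lin}}

The elasticity $p/(1-p)$ is convex, so $U_N>U_L$ by Proposition \ref{p:iff}. We have $v(0)=1/2$ and $\overline\pi=\pi^m=1/4$. At a price $p\le1/2$, $\delta=1/[(1-p)(2-p)]\le4/3$. Take the trial schedule with $T=1/2$ and $T/(1+a')=\Pi_L$. It satisfies the first condition of Lemma \ref{lem:trial}, and
\[
\frac1t=2(1-w)+\frac w{\Pi_L},\qquad\frac1\ell=4(1-w)+\frac w{\Pi_L}-\delta.
\]
Hence
\[
\int t(1-w)-c=\int t\ell\,(1-w)\,[2(1-w)-\delta]\,du.
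\]
The integrand is positive where $w>1$. The ranks with $w\le1$ contribute at least $\int_0^1\chi(w)\psi(w)\,dw$, where $\chi=t\ell\,du/dw$ and $\psi(w)=(1-w)(2/3-2w)$. The function $\chi$ is decreasing because $w$ is convex in $u$. The function $\psi$ changes sign once, from positive to negative at $1/3$, and $\int_0^1\psi(w)\,dw=0$. So this contribution is at least $\chi(1/3)\int_0^1\psi(w)\,dw=0$. Thus $\int t(1-w)>c$, and Lemma \ref{lem:trial} gives $\Pi_N<\Pi_L$. \qed

\subsection{Proof of Proposition \ref{p:het}}

As $\lambda\to1$, $G(B/c)\to G(0)<1$. So in either regime, if $B(a')\ge c$, the largest equilibrium exists and has $a>a'$. At any dispersed equilibrium $B<c$. These two facts are enough for the proof of Lemma \ref{lem:trial}, which therefore remains valid. They also show that $a=a_L\to\infty$ as $c\to0$. The assumption on $G$ gives
\[
0<c-B_L\le c(1-\lambda_L)/g\le c/(ga).
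\]

The linear schedule is an equilibrium of the main model with cost $B_L$. Let $t$ be its trial schedule from the proof of Proposition \ref{p:main}. For fixed $n$, the last integral in \eqref{eq:gap} tends to $1$. Moreover $cA\to0$. This is clear for $n\ge3$, and for $n=2$ it follows from $c\le2M_L\le L^m\ln(1+2a)/a$, valid for large $a$. Hence for small $c$ we have $S_L-\int tw>c-B_L$, and with Step 1,
\[
\int tw+c<M_L\le\int t.
\]
Lemma \ref{lem:trial} now gives $a_N\ge a'$, $\Pi_N\le\Pi'<\Pi_L$ and $S_N\le\int tw<S_L$.

With nonlinear prices a buyer of type $\tau$ loses at most $S_N+c\tau$. This is below both $S_L+c\tau$ and $M_L$, so she strictly gains. Each additional shopper pays at least $B_L$, and so $W_L-W_N\ge(\lambda_N-\lambda_L)B_L-D_L$. Step 4, with $B_L$ in place of $c$, shows that this is positive. \qed

\subsection{Proof of Proposition \ref{p:noisy}}

The function $w$ is smooth, strictly increasing and convex, with $w(0)=0$, $\int w=1$ and $2\le w(1)\le m$. Lemmas \ref{lem:eq} and \ref{lem:trial} and the proofs of Propositions \ref{p:iff} and \ref{p:lin} use no other property of $w$.

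For the first claim, let $j$ be the smallest $k$ with $\nu_k>0$ and put $\gamma=1/(j-1)$. On $(0,1]$, the ratios $w(u)/u^{j-1}$ and $w'(u)/u^{j-2}$ lie between positive constants. So on $(0,aw(1)]$ the density $du/dz$ lies between constant multiples of $a^{-\gamma}z^{\gamma-1}$. Set $\omega=a^{-\gamma}$, with $A=\ln(1+ma)$ if $j=2$ and $A=3$ otherwise. Then \eqref{eq:unif} and Steps 1--3 in the proof of Proposition \ref{p:main} hold with $j$ in place of $n$, upper limit $aw(1)$ in the integrals over $z$, and constants that also depend on $(\nu_k)$.

In Step 4 we still have $S\le L^m/a$, while $w(u)\le mu$ gives $M\ge\pi_0\ln(1+ma)/(ma)$. Thus $c/S\to\infty$, which settles $j\ge3$. For $j=2$, $\int\ell e$ is at least a constant times $a^{-1}\int_1^{2a}dz/(1+z)$, so $\int\ell e/S\to\infty$. Hence \eqref{eq:W} is positive for large $a$. Since $a_L\to\infty$ as $c\to0$, the claim follows. \qed

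\begin{thebibliography}{99}

\bibitem[Armstrong and Vickers(2001)]{av01}
Armstrong, M. and J. Vickers (2001). ``Competitive Price Discrimination.'' \emph{RAND Journal of Economics} 32, 579--605.

\bibitem[Armstrong and Vickers(2010)]{av10}
Armstrong, M. and J. Vickers (2010). ``Competitive Non-linear Pricing and Bundling.'' \emph{Review of Economic Studies} 77, 30--60.

\bibitem[Armstrong and Vickers(2019)]{av19}
Armstrong, M. and J. Vickers (2019). ``Discriminating against Captive Customers.'' \emph{American Economic Review: Insights} 1, 257--272.

\bibitem[Armstrong et al.(2009)]{avz}
Armstrong, M., J. Vickers and J. Zhou (2009). ``Consumer Protection and the Incentive to Become Informed.'' \emph{Journal of the European Economic Association} 7, 399--410.

\bibitem[Atayev(2021)]{atayev}
Atayev, A. (2021). ``Nonlinear Prices, Homogeneous Goods, Search.'' arXiv preprint, September 2021.

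\bibitem[Burdett and Judd(1983)]{bj}
Burdett, K. and K. Judd (1983). ``Equilibrium Price Dispersion.'' \emph{Econometrica} 51, 955--969.

\bibitem[Diamond(1971)]{diamond}
Diamond, P. (1971). ``A Model of Price Adjustment.'' \emph{Journal of Economic Theory} 3, 156--168.

\bibitem[Fershtman and Fishman(1994)]{ff}
Fershtman, C. and A. Fishman (1994). ``The `Perverse' Effects of Wage and Price Controls in Search Markets.'' \emph{European Economic Review} 38, 1099--1112.

\bibitem[Heidhues et al.(2021)]{hjk}
Heidhues, P., J. Johnen and B. K\H{o}szegi (2021). ``Browsing versus Studying: A Pro-market Case for Regulation.'' \emph{Review of Economic Studies} 88, 708--729.

\bibitem[Oi(1971)]{oi}
Oi, W. (1971). ``A Disneyland Dilemma: Two-Part Tariffs for a Mickey Mouse Monopoly.'' \emph{Quarterly Journal of Economics} 85, 77--96.

\bibitem[Stahl(1989)]{stahl}
Stahl, D. (1989). ``Oligopolistic Pricing with Sequential Consumer Search.'' \emph{American Economic Review} 79, 700--712.

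\bibitem[Tekdir(2026)]{tekdir}
Tekdir, I. (2026). ``The Welfare Limits of Market Segmentation with Captive Consumers.'' arXiv:2610.39139.

\bibitem[Varian(1980)]{varian}
Varian, H. (1980). ``A Model of Sales.'' \emph{American Economic Review} 70, 651--659.

\end{thebibliography}

\end{document}
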